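# Recovering small additive noise from an unknown convex body

Claude

*Autonomous unpublished manuscript*

**Abstract**

Points are drawn uniformly from an unknown convex body in $\mathbb R^d$, $d\ge2$, with principal curvatures in $[1/2,2]$. They are displaced by independent, identically distributed centered errors of length at most a known small $b$. Locating the boundary to accuracy $b$ takes order $b^{-(d+1)/2}$ observations. We show that the noise can be recovered from polynomially fewer. The minimax sample size for detecting errors with variance of order $b^2$ has order $b^{-(d+1)(d+6)/(4d+10)}$ when $d\ge3$, and $b^{-4/3}\log(1/b)^{-1/3}$ when $d=2$. In a polynomial range around this threshold we find the sharp rate for estimating the noise covariance. Symmetric noise laws are estimated consistently from $N\gg b^{-(d+2)/3}$ observations, and this exponent is optimal. For arbitrary centered laws, $N\gg b^{-2(d+1)^2/(5d+3)}$ is sufficient.

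**Contents**

1 Introduction

2 Sharp detection and covariance rates at an unknown boundary
- 2.1 Model and rates
- 2.2 Windows at empirical support points
- 2.3 Exact probes from nearby observations
- 2.4 The covariance upper bound
- 2.5 Random bodies and reduction to one patch
- 2.6 Frozen noise and the detection lower bound

3 Recovering the noise law without locating the boundary
- 3.1 Results
- 3.2 Pair and triple probes
- 3.3 The lower bound under matching moments

## 1 Introduction

Schubr [1] recovers a small noise law from the blur it produces at the boundary of a known latent distribution. For a positively curved convex body, $N$ observations at noise scale $b$ have effective sample size $Nb$. We ask how much of this information survives when the body is also unknown. Estimating the body first is expensive: even without noise, the minimax error in volume of the symmetric difference has order $N^{-2/(d+1)}$ [2].

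The answer lies strictly between knowing the body and estimating it. The table gives the exponent $\gamma$ in the sample size $b^{-\gamma}$, for bounded centered noise and bodies with curvatures in $[1/2,2]$. The three middle rows are proved here.

| Task | Exponent | $d=2$ | $d=3$ |
|---|---|---|---|
| Noise recovery at a known body [1] | $1$ | $1$ | $1$ |
| Detection and covariance (optimal) | $\frac{(d+1)(d+6)}{4d+10}$ | $4/3$ | $18/11$ |
| A symmetric noise law (optimal) | $\frac{d+2}{3}$ | $4/3$ | $5/3$ |
| Any noise law (upper bound only) | $\frac{2(d+1)^2}{5d+3}$ | $18/13$ | $16/9$ |
| Locating the boundary [2] | $\frac{d+1}{2}$ | $3/2$ | $2$ |

Section 2 treats detection and covariance, with bounds that match up to constants. Section 3 treats the whole law.

## 2 Sharp detection and covariance rates at an unknown boundary

> A boundary of bounded curvature can imitate noise of size $b$ at tangential distances above $\sqrt b$. Only closer pairs of observations separate the two explanations. A signed count of such pairs estimates the covariance, and a random deformation of the body shows that its rate is optimal.

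### 2.1 Model and rates

Let $d\ge2$, put $m=d-1$, and let $B$ be the closed unit ball. The class $\mathcal K$ consists of the convex bodies with $C^2$ boundary and all principal curvatures in $[1/2,2]$. The class $\mathcal P$ consists of all mean-zero laws on $B$, including singular laws and the point mass $\delta_0$. Centering is needed because a noise mean can be absorbed by translating the body.

We observe $N$ independent copies of
$$Y=U+bZ,$$
where $U$ is uniform on $K\in\mathcal K$ and $Z\sim P\in\mathcal P$ is independent of $U$. The scale $b$ is known, while $K$ and $P$ are not. Write $\Sigma_P$ for the covariance of $P$, and use the Frobenius norm on matrices. The testing risk between two specified noise laws is
$$\mathcal R_{N,b}(P,Q)=\inf_{\text{tests}}\Big\{\sup_{K\in\mathcal K}\mathbb P_{K,P}(\text{reject})+\sup_{K\in\mathcal K}\mathbb P_{K,Q}(\text{accept})\Big\}.$$
Put $\eta=1/(20(d+6))$ and
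$$b_N=\begin{cases}(N^3\log N)^{-1/4},&d=2,\\ N^{-(4d+10)/((d+1)(d+6))},&d\ge3.\end{cases}$$

**Theorem 2.1.** *For each $\alpha\in(0,1)$ there is a constant $C$ such that, for all large $N$ and $0<b\le b_NN^\eta$, some estimator satisfies*
$$\sup_{K\in\mathcal K,\ P\in\mathcal P}\mathbb P_{K,P}\big(\|\widehat\Sigma-\Sigma_P\|>C(b_N/b)^2\big)\le\alpha.$$

**Theorem 2.2.** *Let $P\in\mathcal P$ have a density that is smooth and positive on the closed ball. For each $\alpha\in(0,1)$ there is $c>0$ such that $\mathcal R_{N,b}(\delta_0,P)\ge1-\alpha$ for all large $N$ and all $b\le cb_N$.*

**Corollary 2.3.** *For large $N$ and $b\le b_NN^\eta$, the minimax error for $\Sigma_P$ at confidence $3/4$ has order $\min\{1,(b_N/b)^2\}$.*

*Fix $0<v\le1/2$. As $b\downarrow0$, the least sample size for testing $P=\delta_0$ against $\operatorname{tr}\Sigma_P\ge v$, with both errors at most $1/4$ uniformly in $K$ and $P$, has order*
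$$N_*(b)=\begin{cases}b^{-4/3}\log(1/b)^{-1/3},&d=2,\\ b^{-(d+1)(d+6)/(4d+10)},&d\ge3.\end{cases}$$

The closest results are the known-body rates in [1, Theorems 5.2, 5.5, 6.5 and 6.7]. Among works with an unknown boundary, Hall and Simar [3] estimate it under small errors, and Kneip, Simar and Van Keilegom [4] allow a normal error of unknown variance. Brunel, Klusowski and Yang [5] estimate a convex support under fixed known Gaussian noise. The idea of measuring a diffuse interface without knowing its shape appears in Ruland's analysis of scattering data [6]. Our bias cancellation is a localized form of the missing quadratic term in the covariogram expansion of [1, Theorem 5.5].

Two ideas come from variance estimation in regression. Close pairs are used in [7, 8, 9], and a random regression function imitates extra variance in [10, 8, 11]. In regression, every response lies at noise distance from the unknown curve. Here the observations fill the body, and the uncertainty in its boundary is polynomially larger than the noise.

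Throughout, $N$ is large. Constants may depend on fixed parameters and cutoffs, but not on $N$, $b$ or $K$. In the upper bounds they do not depend on $P$.

### 2.2 Windows at empirical support points

Let $a(\theta)$ be the boundary point of $K$ with outer unit normal $\theta$. Blaschke's rolling theorem [12, Section 3.2] gives
$$a(\theta)-\tfrac12\theta+\tfrac12B\subset K\subset a(\theta)-2\theta+2B.$$
Thus $|K|\asymp1$. The cap of depth $u\le1$ at $a(\theta)$ has volume at least $cu^{(d+1)/2}$ and lies within distance $2\sqrt u$ of $a(\theta)$. The inner ball at $a(\theta')$ gives $\theta\cdot(a(\theta)-a(\theta'))\ge|\theta-\theta'|^2/4$. Adding the symmetric inequality shows that $|a(\theta)-a(\theta')|\ge|\theta-\theta'|/2$.

Fix $D\ge1$, set
$$w=(D/N)^{1/(d+1)},\qquad\epsilon=b/w^2,$$
and suppose that $\epsilon\to0$. Choose a maximal $20w$-separated set $\theta_1,\dots,\theta_L$ on the unit sphere, so that $L\asymp w^{-m}$. Comparison with the integral over the sphere gives
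$$L^{-1}\sum_j\mathsf p(\theta_j)^2\ge c_l\|\mathsf p\|^2\tag{1}$$
for homogeneous polynomials $\mathsf p$ of any fixed degree $l$, with the coefficient norm on the right.

Use $n=\lfloor N/2\rfloor$ observations as a pilot sample, and let $\hat a_j$ be the one that maximizes $\theta_j\cdot Y$. Call the index $j$ *$s$-accurate* if
$$|\hat a_j-a(\theta_j)|\le s,\qquad|\theta_j\cdot(\hat a_j-a(\theta_j))|\le s^2.$$
Suppose $32b\le s^2\le1$. If some latent pilot point lies in the cap of depth $s^2/16$, then the latent point of the maximizer lies in the cap of depth $s^2/8$, and $j$ is $s$-accurate. Accuracy therefore fails with probability at most $\exp(-cNs^{d+1})$. In particular, all indices are $\sqrt w$-accurate with probability $1-o(1)$.

Near $\hat a_j$ use the coordinates
$$y=\hat a_j+wx+w^2t\,\theta_j,\qquad x\in\theta_j^\perp\simeq\mathbb R^m.$$
The $j$th *window* is $\{|x|<1,\ |t|<1\}$. If $j$ is $\sqrt w$-accurate, then in the doubled window $K$ is the region $t\le h(x)$, where
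$$\|\nabla^2h\|\le C,\qquad|\nabla h|\le Cw^{-1/2}\qquad(|x|\le2).$$
The graph itself may lie above or below the window. The translate $K+bz$ has height function $h_z(x)=h(x-\epsilon wz_\parallel)+\epsilon\,\theta_j\cdot z$, where $z_\parallel$ is the component of $z$ in $\theta_j^\perp$. For centered $Z$ with $|Z|\le2$, it follows that
$$h_Z(x)=h(x)+\epsilon\,\theta_j\cdot Z+O(\epsilon\sqrt w),\qquad\mathbb Eh_Z(x)=h(x)+O(\epsilon^2w^2).\tag{2}$$

Call $j$ *good* if it is $\sigma w$-accurate. We fix the dimensional constant $\sigma\le1/4$ so small that a good index has $|h|\le1/4$ and $|\nabla h|\le1/4$ on $|x|\le2\sigma$. Given $\alpha,\vartheta>0$, Markov's inequality provides $D$ for which the following event has probability at least $1-\alpha/2$:

*All indices are $\sqrt w$-accurate, and at most $\vartheta L$ of them are not good.*

From now on, condition on a pilot sample in this event.

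*Keep* the index $j$ if $|\hat a_j-\hat a_i|>4w$ for all $i\ne j$. This rule uses only the data, and the kept windows are disjoint. Good pilot points are more than $8w$ apart, so each other index eliminates at most one good index. Hence all but $2\vartheta L$ indices are both good and kept.

Finally fix a smooth $\phi\ge0$ of integral one supported in $|x|\le\sigma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. Put $\Phi(x,t)=\phi(x)\chi(t)$.

### 2.3 Exact probes from nearby observations

Let $k\in\{2,3\}$. Let $F$ be a smooth function of $k$ points $(x_i,t_i)$, compactly supported in the $k$th power of the window, and write $\partial F=\partial_{t_1}\cdots\partial_{t_k}F$. For a kept index $j$, express $n$ of the remaining observations in its coordinates and set
$$T_j=\frac{w^{-k(d+1)}}{n(n-1)\cdots(n-k+1)}\sum_{i_1,\dots,i_k\text{ distinct}}\partial F(Y_{i_1},\dots,Y_{i_k}).$$
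Put $T_j=0$ for the other indices.

**Lemma 2.4.** *For each kept $j$, with independent noise vectors $Z_1,\dots,Z_k$,*
$$|K|^k\,\mathbb ET_j=\mathbb E\int F\big(x_1,h_{Z_1}(x_1),\dots,x_k,h_{Z_k}(x_k)\big)\,dx_1\cdots dx_k.$$
*For any numbers $|c_j|\le1$,*
$$\operatorname{Var}\Big(L^{-1}\sum_jc_jT_j\Big)\le C\|\partial F\|_2^2/L.$$

*Proof.* In window coordinates the observation density is $w^{d+1}|K|^{-1}\mathbb P(t\le h_Z(x))$. Integration in each $t_i$ gives the first formula.

The average in the second formula is a U-statistic of order $k$. The windows are disjoint and have bounded volume in their own coordinates. By Cauchy–Schwarz, the conditional expectation of the kernel given any $s\ge1$ arguments has second moment at most $CL^{-1}w^{-s(d+1)}\|\partial F\|_2^2$. This bounds the covariance of two summands that share $s$ observations. Such pairs of summands form a fraction $O(n^{-s})$ of all pairs, and $nw^{d+1}\ge1/3$. Sum over $s$. □

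### 2.4 The covariance upper bound

We prove Theorem 2.1. Put $r=\sqrt{b_N}/w$. Let $J=1$ if $d\ge3$, and $J=\lfloor\frac12\log_2(1/r)\rfloor$ if $d=2$. The definition of $b_N$ gives
$$LJr^{d+6}\asymp1,\qquad r\le CN^{-1/(3(d+6))},\qquad\epsilon=r^2b/b_N\le r^2N^\eta.\tag{3}$$
In particular $\epsilon\to0$.

Choose $\psi_0\in C_c^\infty(1/2,1)$ with $\int\psi_0=1$ and $\int\rho^2\psi_0(\rho)\,d\rho=0$. Define
$$\psi(\rho)=J^{-1}\sum_{i=0}^{J-1}r_i^{-1}\psi_0(\rho/r_i),\qquad r_i=2^{-i}r.$$
This function has the same two moments as $\psi_0$, bounded $L^1$ norm, and support in $[r^{3/2},r]$. Choose $\Theta\in C_c^\infty(-2,2)$ with $\Theta(s)=s^2/2$ on $[-1,1]$. With $\rho=|x'-x|$, use the pair probe
$$F(x,t,x',t')=\Phi\Big(\frac{x+x'}2,\frac{t+t'}2\Big)\,\frac{\psi(\rho)\rho^{3-m}}{|\mathbb S^{m-1}|}\,\Theta\Big(\frac{t'-t}\rho\Big),$$
where $|\mathbb S^0|=2$.

*Variance.* We have $|\partial F|\le C|\psi(\rho)|\rho^{1-m}\mathbf 1_{|t'-t|\le2\rho}$. Therefore
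$$\frac{\|\partial F\|_2^2}L\le\frac CL\int\psi(\rho)^2\rho^{2-m}\,d\rho\le\frac{Cr^{2-d}}{LJ}\le Cr^8.\tag{4}$$

*Mean.* Fix a kept index, which need not be good. Put
$$G_\rho(x;t,t')=\Phi\Big(x,\frac{t+t'}2\Big)\rho^2\,\Theta\Big(\frac{t'-t}\rho\Big).$$
Let $de$ be the uniform probability measure on $\mathbb S^{m-1}$. Lemma 2.4 in polar coordinates reads
$$|K|^2\,\mathbb ET_j=\iiint\psi(\rho)\,\mathbb E\,G_\rho\big(x;h_{Z_1}(x-\tfrac\rho2e),h_{Z_2}(x+\tfrac\rho2e)\big)\,dx\,de\,d\rho.$$
Write $h_\pm=h(x\pm\rho e/2)$, $f=\partial_eh$, and
$$f_\rho(x)=\frac{h_+-h_-}\rho=\int_{-1/2}^{1/2}f(x+u\rho e)\,du.$$
The Hessian bound gives $f_\rho=f+O(\rho)$ and $(h_++h_-)/2=h+O(\rho^2)$.

Derivatives of $G_\rho$ of order $i$ in $(t,t')$ are $O(\rho^{2-i})$, and both pure second derivatives equal $\Phi\Theta''+O(\rho)$. Expand to second order at $(h_-,h_+)$. By (2) and independence, the expectation in the integrand is
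$$G_\rho(x;h_-,h_+)+\epsilon^2(\theta_j^\top\Sigma_P\theta_j)\,\Phi(x,h)\Theta''(f)+O\big(\epsilon^2(\rho+\sqrt w)+\epsilon^3/\rho\big).\tag{5}$$
The integrand vanishes for $|x|>\sigma$. On the support of $\psi$, (3) bounds the error by
$$Cr^4\{N^{2\eta}(r+\sqrt w)+N^{3\eta}r^{1/2}\}=O(r^4).$$

The first term of (5) is the contribution of the unknown shape. With $g(x)=\Phi(x,h(x))\Theta'(f(x))$,
$$\rho^{-2}G_\rho(x;h_-,h_+)=\Phi(x,h)\Theta(f)+g\,(f_\rho-f)+O(\rho^2).$$
The derivative $\partial_eg$ is bounded even when the slope is large, because $f\Theta'(f)$ and $\partial_ef$ are bounded. Symmetrizing in $u$ and translating $x$ gives
$$\int g\,(f_\rho-f)\,dx=-\frac12\int_{-1/2}^{1/2}\!\int[g(x+u\rho e)-g(x)][f(x+u\rho e)-f(x)]\,dx\,du=O(\rho^2).$$
Thus $\int G_\rho(x;h_-,h_+)\,dx=A_e\rho^2+O(\rho^4)$, with $A_e$ independent of $\rho$. The vanishing second moment of $\psi$ removes $A_e$. We obtain
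$$|K|^2\,\mathbb ET_j=\epsilon^2\beta_j\,\theta_j^\top\Sigma_P\theta_j+O(r^4),\qquad\beta_j=\iint\Phi(x,h(x))\,\Theta''(\partial_eh(x))\,dx\,de.\tag{6}$$
Set $\beta_j=0$ if $j$ is not kept. Then $|\beta_j|\le\|\Theta''\|_\infty$ for all $j$, and $\beta_j=1$ for good kept indices.

*Calibration.* The factors $\beta_j$ and $|K|$ are unknown. We remove them by adding known noise, a device familiar from simulation extrapolation [13]. To each non-pilot observation add $b$ times an independent uniform unit vector. Let $T_j'$ be the resulting statistic in the same window. Equations (4) and (6) apply with covariance $\Sigma_P+I/d$ and the same $\beta_j$. Hence $\hat\beta_j=d\,(T'_j-T_j)$ satisfies $|K|^2\mathbb E\hat\beta_j=\epsilon^2\beta_j+O(r^4)$.

On symmetric matrices define
$$\mathcal MS=L^{-1}\sum_j\beta_j(\theta_j^\top S\theta_j)\,\theta_j\theta_j^\top,$$
and define $\widehat{\mathcal M}$ in the same way from the $\hat\beta_j$. By (1), $\langle\mathcal MS,S\rangle\ge(c-C\vartheta)\|S\|^2$, with $c$ and $C$ independent of $D$. Fix $\vartheta$ so that this is at least $c\|S\|^2/2$.

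Put $\widehat S=L^{-1}\sum_jT_j\theta_j\theta_j^\top$, and note that $r^4/\epsilon^2=(b_N/b)^2$. Apply Chebyshev's inequality to the finitely many entries. With conditional probability at least $1-\alpha/2$,
$$\big\||K|^2\epsilon^{-2}\widehat S-\mathcal M\Sigma_P\big\|+\big\||K|^2\epsilon^{-2}\widehat{\mathcal M}-\mathcal M\big\|\le C(b_N/b)^2.$$
If $b/b_N$ exceeds a large constant, then $\widehat{\mathcal M}$ is invertible on this event, and $\widehat\Sigma=\widehat{\mathcal M}^{-1}\widehat S$ has the required error. For smaller $b/b_N$ the estimate $\widehat\Sigma=0$ suffices. This proves Theorem 2.1.

### 2.5 Random bodies and reduction to one patch

The construction in this subsection serves both lower bounds. The whole boundary must be random, since any fixed known portion would reveal the noise.

Let $0<\lambda\le1$, and now put $w=(\lambda/N)^{1/(d+1)}$. Assume that $\epsilon=b/w^2\to0$. Take a maximal $w$-separated set $\theta_1,\dots,\theta_L$ on the sphere, with $L\asymp w^{-m}$. On the halfspace $\theta_j\cdot y>0$ use the local coordinates
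$$x=w^{-1}(y/|y|)_\parallel\in\theta_j^\perp,\qquad t=(|y|-1)/w^2.$$
The Voronoi cell of $\theta_j$ lies in $|x|\le1$. For bounded $(x,t)$, the local coordinates of $y-bz$ are smooth functions of $z\in B$, with derivatives of order $i\ge1$ bounded by $Cb^i/w^2\le C\epsilon^i$.

*The prior.* Fix integers $n_0,q\ge1$. Choose a basis $\mathbf e=(e_1,\dots,e_R)$ of the polynomials on $\mathbb R^m$ of degree at most $n_0$, with $e_1=1$ and every $e_l\ge0$ on $|x|\le4$. Let $\varphi\ge0$ be a smooth cutoff equal to one on $|x|\le3$ and supported in $|x|\le4$. Draw independent vectors $\xi^{(j)}\in[0,1]^R$ with density
$$p(\xi)\propto\prod_l\xi_l^q(1-\xi_l)^q.$$
Let $K_\xi$ have radial function $1+w^2\tau$, where
$$\tau=c_*\sum_j\varphi(x)\,\xi^{(j)}\cdot\mathbf e(x)$$
and the $j$th summand uses the $j$th coordinates. The supports have bounded overlap, so the radial function is within $O(c_*)$ of one in $C^2$. Fix $c_*>0$ so small that $0\le\tau\le1$ and all curvatures lie in $[2/3,3/2]$.

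Call $E\subset\mathbb R^R$ *increasing* if it is preserved by increasing any coordinate, and write $p(E)=\int_Ep$. If such a set contains $\xi\in[0,1]^R$, it contains the box $\prod_l[\xi_l,1]$. Consequently
$$\prod_l(1-\xi_l)^{(q+1)/2}\le C\sqrt{p(E)}.\tag{7}$$
This inequality will control the denominators in Hellinger distance.

*Two thinning rules.* Generate *candidates* from a Poisson process on $2B$ of intensity $4N/|B|$. A candidate $y$ receives a displacement $\zeta(y)\in B$, independent of the vectors $\xi^{(j)}$. It is retained if $y-b\zeta(y)\in K_\xi$, and only retained points are observed.

Under rule 0 the displacements are independent with law $P$. Under rule 1 they are either independent with another law $Q$, or the values of a random field. In the latter case the field is built from independent variables, each affecting a set of diameter $o(w)$.

In both applications, either rule yields a mixture of Poisson processes. Each intensity is a multiple of an observation density of the model and has mass at least $2N$. With probability $1-o(1)$ one can then select $N$ retained points at random and obtain an ordinary sample. It therefore suffices to compare the two retained processes.

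*Reduction to patches.* Color the indices with a bounded number of colors, so that directions of equal color are more than $100w$ apart. Pass from rule 0 to rule 1 in stages, switching over the Voronoi cells of one color at each stage. Candidates with $t<-1$ are always retained, and those with $t>2$ never are.

For an index $j$ of the current color, the *patch* is $\{|x|\le5,\ -1\le t\le2\}$. Its *core* is the part over the $j$th cell. Condition on the vectors $\xi^{(i)}$ of all other colors, and on all field variables that affect no current core. The processes in the current patches and in their complement are then independent. On the complement the law is the same before and after the stage.

Within one patch write $\xi=\xi^{(j)}$. The boundary is the graph of
$$\tau_\xi(x)=\tau_0(x)+c_*\varphi(x)\,\xi\cdot\mathbf e(x),$$
where $\tau_0$ is fixed and has uniformly bounded derivatives of each order. For fixed displacements, the set of $\xi$ that retain given candidates is increasing. The candidate intensity $\mu$ has density at most $C\lambda$ in local coordinates.

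For finite sets $\mathbf y,\mathbf y'$ in the patch, let $\Lambda_0(\mathbf y,\mathbf y')$ be the probability, before the stage, that exactly $\mathbf y$ is retained from the candidates $\mathbf y\cup\mathbf y'$. Let $\Lambda_1(\mathbf y,\mathbf y')$ be the same probability after the stage.

**Lemma 2.5.** *Suppose that, for every stage, patch and value of the conditioning variables,*
$$|\Lambda_1(\mathbf y,\mathbf y')-\Lambda_0(\mathbf y,\mathbf y')|\le\kappa(\mathbf y\cup\mathbf y')\sum_{i=0,1}\sqrt{\Lambda_i(\mathbf y,\varnothing)}+\kappa'(\mathbf y\cup\mathbf y'),$$
*where $\kappa,\kappa'\ge0$ satisfy $\mathbb E[\kappa^2+\kappa']\le\mathcal I$ at a Poisson process of intensity $2\mu$. Then the two $N$-sample mixtures have total variation distance at most $C\sqrt{L\mathcal I}+o(1)$.*

*Proof.* Let $\Pi$ be a Poisson process of intensity $\mu$, and let $|\mu|$ be its total mass. For $0\le g\le1$, the Poisson law of intensity $g\mu$ has density
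$$e^{|\mu|}\prod_{y\in\mathbf y}g(y)\;\mathbb E\prod_{y'\in\Pi}(1-g(y'))$$
with respect to the law of $\Pi$. Averaging over $\xi$ and the field shows that the two patch densities are
$$f_i(\mathbf y)=e^{|\mu|}\,\mathbb E\Lambda_i(\mathbf y,\Pi)\ge\Lambda_i(\mathbf y,\varnothing).$$
Hence $|f_1-f_0|\le u(\sqrt{f_0}+\sqrt{f_1})+v$, with $u=C\mathbb E\kappa(\mathbf y\cup\Pi)$ and $v=C\mathbb E\kappa'(\mathbf y\cup\Pi)$. Considering separately whether $|f_1-f_0|\le2v$, we get
$$(\sqrt{f_1}-\sqrt{f_0})^2\le4u^2+2v.$$
By Jensen's inequality, the squared Hellinger distance in one patch is at most $C\mathcal I$. Squared Hellinger distance is subadditive over products, so each stage costs at most $C\sqrt{L\mathcal I}$ in total variation. Remove the conditioning, sum over the colors, and select $N$ points. □

### 2.6 Frozen noise and the detection lower bound

We replace independent noise by a single smooth random displacement field with the same one-point law.

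**Lemma 2.6.** *Let $P$ be as in Theorem 2.2, and let $\ell>0$. There is a smooth random field $V:\mathbb R^d\to B$ with $V(y)\sim P$ for every $y$ and $\|\nabla^iV\|_\infty\le C\ell^{-i}$ for $i=1,2$. It is a function of independent variables, each affecting $V$ only on a set of diameter at most $\ell$.*

*Proof.* The first $d$ coordinates of a uniform point on $\mathbb S^{d+1}$ are uniform on $B$. Let $f_0$ be the uniform density and $f_1$ the density of $P$. Following Moser's method [14], solve $\Delta u=f_0-f_1$ with Neumann boundary condition. The time-one flow of $\nabla u/((1-s)f_0+sf_1)$ is smooth on $B$ and carries $f_0$ to $f_1$. Thus $P$ is the image of Haar measure under a smooth map $\Psi:SO(d+2)\to B$.

Take a lattice family of smooth cutoffs $0\le\chi_k\le1$ with supports of diameter at most $\ell$, bounded overlap, and derivatives of order $i$ bounded by $C\ell^{-i}$. Arrange that at every point some cutoff equals one. Let $X_k$ be independent skew-symmetric matrices, of operator norm at most $\pi$, whose exponentials are Haar distributed. Set
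$$V(y)=\Psi\Big(\prod_k\exp(\chi_k(y)X_k)\Big),$$
with the factors in a fixed order. At each $y$ one factor is Haar distributed and independent of the others, so the product is Haar distributed. The derivative bounds follow from bounded overlap. □

*Proof of Theorem 2.2.* Take $\lambda=n_0=q=1$ and $\mathbf e=(1,4+x_1,\dots,4+x_m)$. Let rule 1 use the field $V$ with $\ell=M\sqrt b$, where $M$ is a large constant. For $b\le b_N$ we have $\ell/w=M\sqrt\epsilon\to0$.

The map $y\mapsto y-bV(y)$ is a diffeomorphism with derivative $I+o(1)$ and second derivatives $O(M^{-2})$. For large $M$, the boundary of
$$K'=\{y:\ y-bV(y)\in K_\xi\}$$
is therefore a smooth embedded sphere with curvatures in $[1/2,2]$. Hence $K'\in\mathcal K$. Rule 1 produces noiseless uniform points in $K'$, while rule 0 produces points from $K_\xi$ with noise $P$.

Fix a patch and candidates $\mathbf y\cup\mathbf y'$. Call a candidate *sensitive* if $|t-\tau_\xi(x)|\le C\epsilon$. Choose the constant so that the status of every other candidate is independent of its displacement. Call a pair *close* if one member is in the core and their physical distance is at most $\ell$. A close pair has $|x-x'|\le C\sqrt\epsilon$, and $\varphi=1$ at both members.

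Fix $\xi$, and suppose that no close pair has two sensitive members. The field values at the sensitive core points are then independent with law $P$. They are also independent of the displacements at all other sensitive points. So the retention pattern has the same conditional law before and after the stage.

For a close pair, let $S\subset[0,1]^R$ be the set of $\xi$ that make both members sensitive. Subtracting the two conditions confines $(\xi_2,\dots,\xi_R)$ to a slab of width $C\epsilon/|x-x'|$. Given these coordinates, either condition confines $\xi_1$ to an interval of length $C\epsilon$. Moreover $S$ is empty unless $|t-t'|\le C(|x-x'|+\epsilon)$. With $v=(x-x',t-t')$, this gives
$$|S|\le\frac{C\epsilon^2}{\epsilon+|v|}\,\mathbf 1_{|v|\le C\sqrt\epsilon}.\tag{8}$$

Now fix the displacements instead, and let $E$ be the increasing set on which all of $\mathbf y$ is retained. By (7) with $q=1$,
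$$p(S\cap E)\le|S|\sup_Ep\le C|S|\sqrt{p(E)}.$$
Average over the displacements before or after the stage. By Jensen's inequality the result is at most $C|S|\sqrt{\Lambda_i(\mathbf y,\varnothing)}$. Lemma 2.5 thus applies with $\kappa'=0$ and with $\kappa$ a constant times the sum of (8) over all pairs.

Apply Cauchy–Schwarz to this sum and condition on the number of candidates, which has bounded moments. Then
$$\mathbb E\kappa^2\le C\epsilon^4\int_{v\in\mathbb R^d,\ |v|\le C\sqrt\epsilon}\frac{dv}{(\epsilon+|v|)^2}\le\begin{cases}C\epsilon^4\log(1/\epsilon),&d=2,\\ C\epsilon^{(d+6)/2},&d\ge3.\end{cases}$$
Both bounds increase with $\epsilon$ for small $\epsilon$. Substitute $\epsilon\le cb_NN^{2/(d+1)}$ and $L\asymp N^{(d-1)/(d+1)}$. For large $N$ this gives $L\mathcal I\le Cc^{(d+6)/2}$ in every dimension. For small $c$ the two mixtures are within $\alpha$ in total variation, which proves the theorem. □

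*Proof of Corollary 2.3.* The estimation upper bound follows from Theorem 2.1 and $\|\Sigma_P\|\le1$. For the lower bound, compare $\delta_0$ with the uniform law on the ball of radius $\min\{1,cb_N/b\}$. Their covariances differ by order $\min\{1,(b_N/b)^2\}$. Theorem 2.2, applied at scale $\min\{b,cb_N\}$, makes their testing risk at least $3/4$.

For detection take $N=\lceil AN_*(b)\rceil$. As $b\downarrow0$, the ratio $b_N/b$ tends to a constant times a negative power of $A$. For large $A$, reject when $\operatorname{tr}\widehat\Sigma>v/2$ and use Theorem 2.1. For small $A$, apply Theorem 2.2 to the uniform law on $B$, whose covariance has trace $d/(d+2)\ge1/2$. □

## 3 Recovering the noise law without locating the boundary

> Higher moments are read from observations whose tangential separation is much smaller than $\sqrt b$. Pairs determine the law of a difference of two errors, and triples determine the error law itself. When enough low moments agree, no procedure improves on the exponent attained by pairs.

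### 3.1 Results

Keep the model of Section 2.1. Let $b\downarrow0$, with $N$ depending on $b$. An estimator of a law is *uniformly consistent* if its expected Wasserstein error $W_1$ tends to zero uniformly over $K\in\mathcal K$ and the stated noise class.

**Theorem 3.1.** *If $N^3b^{d+2}\to\infty$, the law of $Z_1-Z_2$ for independent $Z_1,Z_2\sim P$ has a uniformly consistent estimator over $\mathcal P$. So does $P$ itself over the laws in $\mathcal P$ that are symmetric about the origin.*

*If $Nb^{2(d+1)^2/(5d+3)}\to\infty$, then $P$ has a uniformly consistent estimator over all of $\mathcal P$.*

**Theorem 3.2.** *Let $P,Q\in\mathcal P$ have equal moments through order $\lceil d/2\rceil$. If $\gamma<(d+2)/3$ and $N\le b^{-\gamma}$, then $\mathcal R_{N,b}(P,Q)\to1$.*

Distinct symmetric laws with equal moments through any fixed order exist. For example, add to the uniform density a small multiple of a high even-order derivative of an even bump. The exponent $(d+2)/3$ is therefore optimal for symmetric laws. For $d\ge3$ it is strictly larger than the covariance exponent. At a known uniform body there is no such gap, since every moment has effective sample size $Nb$ [1, Theorems 6.5 and 6.7].

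Theorem 3.2 identifies the exponent and does not settle factors $b^{o(1)}$. We do not claim that the last exponent in Theorem 3.1 is optimal. Identifying a law from two differences with a common term is Kotlarski's idea [15]. Here the probes of Lemma 2.4 supply those differences without repeated measurements.

### 3.2 Pair and triple probes

We prove Theorem 3.1 with the windows of Section 2.2. Take $k=2$ under the first hypothesis and $k=3$ under the second. For fixed $D$,
$$L\epsilon^{d+2}\asymp N^3b^{d+2},\qquad L\epsilon^{2d+2}\asymp N^{(5d+3)/(d+1)}b^{2d+2}.$$
In each case the hypothesis says that $L\epsilon^{(k-1)d+2}\to\infty$. Both sample exponents are below $(d+1)/2$. By discarding observations we may therefore also assume that $\epsilon\to0$.

Fix $0<\delta<1$ and $\Gamma\in C_c^\infty(\mathbb R^{k-1})$. Use the probe
$$F=\Phi(x_1,t_1)\;\Gamma\Big(\frac{t_1-t_2}\epsilon,\dots,\frac{t_1-t_k}\epsilon\Big)\prod_{i=2}^k(\delta\epsilon)^{-m}\phi\Big(\frac{x_i-x_1}{\delta\epsilon}\Big).$$
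The kernel $\partial F$ is bounded by $C_\delta\epsilon^{-m(k-1)-k}$, and its support has volume $O(\epsilon^{(k-1)d})$. Hence $\|\partial F\|_2^2\le C_\delta\epsilon^{-(k-1)d-2}$, and the variance in Lemma 2.4 tends to zero.

For every index, $|K|^k|\mathbb ET_j|\le\|\Gamma\|_\infty$. For a good kept index, (2) and the bounds on $h$ and $\nabla h$ give
$$|K|^k\,\mathbb ET_j=\mathbb E\,\Gamma\big(\theta_j\cdot(Z_1-Z_2),\dots,\theta_j\cdot(Z_1-Z_k)\big)+O(\delta+\sqrt w+\epsilon).$$

Let $\Gamma$ agree with a monomial of degree $l$ on $[-2,2]^{k-1}$. The main term is then $\mathsf p(\theta_j)$ for a homogeneous polynomial $\mathsf p$ of degree $l$. Fit such a polynomial to $T_1,\dots,T_L$ by least squares. By (1), each fitted coefficient is an average $L^{-1}\sum_jc_jT_j$ with bounded weights. The fit therefore equals
$$|K|^{-k}\mathsf p+O(\delta+\vartheta)+o_{\mathbb P}(1),$$
with an implied constant independent of $D$. The fit for the constant monomial estimates $|K|^{-k}$ in the same way. Since $\delta,\vartheta,\alpha$ are arbitrary, $\mathsf p$ can be estimated with any prescribed accuracy and confidence, uniformly in $K$ and $P$.

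Put $X_i=\theta\cdot Z_i$. For $k=2$ we obtain $\mathbb E(X_1-X_2)^l$ as a polynomial in $\theta$, and hence every moment of $Z_1-Z_2$. For even $l$ this expression is $2\mathbb EX_1^l$ plus a polynomial in lower moments. It thus determines the moments of a symmetric $P$ recursively. For $k=3$ and $l\ge2$, centering gives
$$\mathbb E(X_1-X_2)^{l-1}(X_1-X_3)=\mathbb E(X_1-X_2)^{l-1}X_1.$$
The right side is $\mathbb EX_1^l$ plus a polynomial in lower moments, so it determines the moments of every $P\in\mathcal P$.

The laws on $2B$ form a compact space under $W_1$, on which the moments are continuous and separate points. Finitely many sufficiently accurate moments therefore determine a law to any prescribed $W_1$ accuracy. Choose the best-fitting law from a fine finite net, and let the target accuracy and failure probability decrease slowly with $b$. This proves Theorem 3.1.

### 3.3 The lower bound under matching moments

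We prove Theorem 3.2. It suffices to take $\gamma>0$ and $N=\lfloor b^{-\gamma}\rfloor$. Choose $0<d'<d$ and $\delta>0$ with $3\gamma(1+\delta)<2+d'$. In Section 2.5 use independent $Q$ displacements for rule 1, and set
$$s=\lceil d/2\rceil,\qquad q=s+d+2,\qquad\lambda=N^{-\delta},\qquad n_0=\lceil2/\delta\rceil.$$
Then
$$L\epsilon^{2+d'}\le Cb^{2+d'}N^{3(1+\delta)}\to0,\qquad L\lambda^{n_0+1}\to0.\tag{9}$$
In particular $\epsilon\to0$. The density $p$, extended by zero, is of class $C^s$.

Fix a patch with at most $n_0$ candidates $y_i$, divided into $\mathbf y$ and $\mathbf y'$. All distances below are in local coordinates. Put
$$\Delta_i=\prod_{k\ne i}\min\{1,|y_i-y_k|\}.$$
We change the displacement law at one core candidate $y_i$ at a time.

Fix all other displacements, and denote the displaced positions by $u_k=(x_k,t_k)$ for $k\ne i$. Let $A\subset\mathbb R^R$ be the set of $\xi$ that give these points their prescribed statuses. Let $\mathcal U$ be an open ball of radius $C\epsilon$ about $y_i$ containing all its possible displaced positions. For $u=(x,t)\in\mathcal U$ put
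$$G(u)=\int_Ap(\xi)\,\mathbf 1_{t\le\tau_\xi(x)}\,d\xi.$$
The probability of the prescribed pattern is $G(u_i)$ or $p(A)-G(u_i)$, where $u_i$ is the displaced position of $y_i$.

Let $S$ be the set of $\xi\in[0,1]^R$ whose graph meets $\mathcal U$, and put
$$\Omega=\max_{|\beta|\le s}\ \sup_{A\cap S}|\partial^\beta p|.$$
We claim that
$$|\mathbb E_PG(u_i)-\mathbb E_QG(u_i)|\le C\epsilon\min\{1,(\epsilon/\Delta_i)^s\}\,\Omega.\tag{10}$$
Since $|S|\le C\epsilon$, the oscillation of $G$ is at most $C\epsilon\Omega$. So we may assume that $\Delta_i$ exceeds a large multiple of $\epsilon$. In that case $|u-u_k|\asymp|y_i-y_k|$ for all $u\in\mathcal U$ and $k\ne i$.

*Removing steep constraints.* Fix $u^0=(x^0,t^0)\in\mathcal U$. Let $C_0$ be a common Lipschitz constant of the functions $\tau_\xi$ for $\xi\in[0,1]^R$. Call $k$ *steep* if $|t_k-t^0|>2C_0|x_k-x^0|$.

For $u$ near $u^0$, only graphs passing near $u^0$ contribute to $G(u)-G(u^0)$. For these graphs the status of a steep point is determined by the sign of $t_k-t^0$. If one such status contradicts the prescription, then $G$ is locally constant. Otherwise we may drop all steep constraints, which changes $G$ near $u^0$ only by a constant. Let $A'$ be the set defined by the remaining constraints.

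*Moving the boundary at one point.* Each remaining index has $|x_k-x^0|\ge c|y_i-y_k|$. Let $\xi^*$ be the coefficient vector of the polynomial
$$\prod_{k\text{ remaining}}(x-x_k)\cdot\frac{x^0-x_k}{|x^0-x_k|}.$$
Its degree is less than $n_0$, and $|\xi^*|\le C$. It vanishes at each remaining $x_k$, so $A'$ is invariant under translation along $\xi^*$. The number $\Delta=c_*\,\xi^*\cdot\mathbf e(x^0)$ satisfies $c\Delta_i\le\Delta\le C$.

Write $\xi=\zeta+\omega\xi^*$, with $\zeta$ in the hyperplane $H=\{\zeta:\tau_\zeta(x^0)=t^0\}$. The Jacobian is $c_1\Delta$, with $c_1\asymp1$. Near $u^0$,
$$G(u)=\text{const}+c_1\Delta\int_{A'\cap H}\int_{\omega_*(u,\zeta)}^\infty p(\zeta+\omega\xi^*)\,d\omega\,d\zeta,\qquad\omega_*=\frac{t-\tau_\zeta(x)}{c_*\,\xi^*\cdot\mathbf e(x)}.$$
The numerator of $\omega_*$ vanishes at $u^0$. For bounded $\zeta$, the derivatives of $\omega_*$ of order $l$ at $u^0$ are therefore $O(\Delta^{-l})$. After differentiating the integral at $u^0$, only points of $A'\cap H\cap[0,1]^R\subset A\cap S$ contribute. Thus, throughout $\mathcal U$,
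$$|\nabla^lG|\le C\Delta_i^{1-l}\,\Omega,\qquad1\le l\le s+1.$$

The map from the displacement $z$ to $u_i$ has derivatives of order $l$ bounded by $C\epsilon^l$. Its composition with $G$ consequently has derivatives of order $s+1$ bounded by $C\epsilon^{s+1}\Delta_i^{-s}\Omega$. The Taylor polynomial of degree $s$ in $z$ has the same integral under $P$ and $Q$. This proves (10).

*Bounding $\Omega$.* Let $E$ be the set of $\xi$ that retain the non-core points of $\mathbf y$ with their fixed displacements, and retain the core points of $\mathbf y$ with every possible displacement. This set is increasing and depends only on the non-core displacements. Averaging over them gives $\mathbb E\,p(E)\le\Lambda_0(\mathbf y,\varnothing)$.

If $\xi\in A\cap S$, then raising $\xi_1$ by a suitable $C_1\epsilon$ produces a point $\xi^+\in E$, because $\varphi=1$ around the core. For $|\beta|\le s$ we have $|\partial^\beta p(\xi)|\le C\prod_l(1-\xi_l)^{d+2}$. If $1-\xi_1<2C_1\epsilon$, this is $O(\epsilon^{d+2})$. Otherwise $1-\xi_1\le2(1-\xi_1^+)$, and we apply (7) at $\xi^+$, using $d+2\ge(q+1)/2$. Together the two cases give
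$$\Omega\le C\big(\sqrt{p(E)}+\epsilon^{d+2}\big).$$

Average (10) over the other displacements and sum over the core candidates. For configurations of at most $n_0$ points, the hypothesis of Lemma 2.5 holds with
$$\kappa=C\epsilon\sum_i\min\{1,(\epsilon/\Delta_i)^s\},\qquad\kappa'=C\epsilon^{d+2}.$$
For larger configurations take $\kappa=0$ and $\kappa'=1$. These have probability $O(\lambda^{n_0+1})$.

Since $2s>d'$, we have $\kappa^2\le C\epsilon^{2+d'}\sum_i\Delta_i^{-d'}$. The function $|v|^{-d'}$ is locally integrable in $\mathbb R^d$, so integration over the candidates gives
$$\mathbb E[\kappa^2+\kappa']\le C\big(\epsilon^{2+d'}+\lambda^{n_0+1}\big).$$
By (9) and Lemma 2.5, the total variation distance between the two mixtures tends to zero. This proves Theorem 3.2.
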